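# Label Noise SGD Needs More Than $1+1/\sqrt2$ Derivatives to Prefer Flat Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGD with label noise drifts along the global minimizers of an overparametrized model toward flatter ones. Damian, Ma and Lee proved this for models with Lipschitz Hessians. We determine how far that smoothness can be lowered. Suppose the model gradient is $\alpha$-Hölder and the Jacobian has full rank at the minimizers. If $\alpha>1/\sqrt2$, then in the small noise limit label noise SGD obeys the energy inequality of gradient flow on the implicit regularizer, so it can move only by becoming flatter. If $\alpha\le1/\sqrt2$, we construct a fixed model on which it leaves a flattest global minimizer and settles among the sharpest ones, even though the minimizers form a linear subspace along which the Hessian is smooth. Both results allow large learning rates. We also find the optimal time horizon for the energy inequality, and show that reaching a stationary point of the regularizer has a separate threshold: a uniformly continuous model Hessian suffices and a Lipschitz model gradient does not.

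## 1 Introduction

An overparametrized model has many global minimizers, and the noise in stochastic gradient descent (SGD) helps decide which one is found. The best understood case is label noise. Blanc et al. [2] showed that it locally decreases the trace of the Hessian, and HaoChen et al. [6] showed that it recovers sparse solutions in a quadratically parametrized model. Damian, Ma and Lee [4] gave a global result for general models and large learning rates: the iterates reach an approximate stationary point of $L+\lambda R$, where $L$ is the training loss, $R$ measures sharpness and $\lambda$ is the effective noise level. Li, Wang and Arora [10], building on Katzenberger [8], identified the small learning rate limit as a gradient flow of the Hessian trace on the manifold of minimizers. Shalova et al. [14] extended this approach to other kinds of noise.

The general results all obtain the drift from the third derivative of the loss. The model has a Lipschitz Hessian in [4], and the loss is $C^3$ in [10]. This excludes activations such as ELU and squared ReLU, and [4] lists smoothness among its limitations. Yet the sharpness of an interpolating solution depends only on the *first* derivatives of the model. For every $C^1$ model the Hessian of the loss exists at such a solution, and the noise covariance there is proportional to it. One might therefore expect the preference for flat minimizers to hold for all $C^1$ models.

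We show that it holds for $C^{1,\alpha}$ models exactly when $\alpha>1/\sqrt2$, under a full rank assumption on the Jacobian. Above this exponent, any movement along the minimizers is paid for by a decrease in $R$. At or below it, label noise SGD can travel from the flattest minimizers to the sharpest.

SGD is already known to behave differently when the noise covariance is not proportional to the Hessian. It can cycle [4, 10], and anisotropic label noise need not favor flatness [15]. Our counterexample uses the unmodified label noise algorithm of [4] and relaxes only the smoothness of the model. It contains a microscopic two-temperature Brownian ratchet, a mechanism from statistical physics [12, 13]. To our knowledge, no smoothness threshold for the flatness bias was known.

Section 2 gives the setup and main results, and Section 3 reduces them to lemmas proved in the appendix. Section 4 treats the time horizon and stationary points. Section 5 discusses the results.

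## 2 Problem Setup and Main Result

### 2.1 Notation

Let $f_i(\theta)$, $\theta\in\mathbb R^d$, be the prediction on the $i$th of $n$ examples and let $y_i$ be its label. Put $F=n^{-1/2}(f_i-y_i)_{i\le n}$ and $L=\frac12\|F\|^2$. Let $J$ be the Jacobian of $F$, let $G=J^TJ$, and let $\Gamma=\{L=0\}$. At each step, label noise SGD draws independent uniform $i_1,\dots,i_B\in[n]$ and $\epsilon_1,\dots,\epsilon_B\in\{\pm\sigma\}$ and sets
$$\theta_{k+1}=\theta_k-\frac\eta B\sum_{l=1}^B\big(f_{i_l}(\theta_k)-y_{i_l}-\epsilon_l\big)\nabla f_{i_l}(\theta_k).\tag{1}$$

**Assumption 1 (Hölder Smoothness).** Each $f_i$ is $\ell_f$-Lipschitz and each $\nabla f_i$ is $\alpha$-Hölder, where $0<\alpha<1$.

**Assumption 2 (Learning Rate Separation).** $\eta\le(2-\nu)/\ell_f^2$ for a constant $\nu\in(0,1)$.

**Assumption 3 (Full Rank).** $\Gamma$ is nonempty, and $JJ^T\succeq\mu I$ on $\Gamma$ for a constant $\mu>0$.

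Assumption 2 is taken from [4]. Assumption 3 is the usual positivity of the tangent kernel (see [10]). It makes $\Gamma$ a $C^1$ manifold. For $p\in\Gamma$ we write $J_p,G_p$ for the values at $p$, $\Pi_p$ for the projection onto the range of $G_p$, and $\Pi_p^\perp=I-\Pi_p$ for the projection onto the tangent space.

We fix $\sigma>0$ and take $\lambda=\eta\sigma^2/B$ sufficiently small, through a small step or a large batch. The notation $O,o,\asymp$ refers to $\lambda\to0$ and is uniform in $\eta,B$. It may hide $n,d,\sigma$ and the constants in the assumptions, and $\tilde O$ also hides powers of $\log(1/\lambda)$. *With high probability* means that the failure probability is smaller than every fixed power of $\lambda$. Since $\eta\ge\lambda/\sigma^2$, this allows union bounds over $\mathrm{poly}(1/\eta,1/\lambda)$ events. Throughout, $A$ is an arbitrary fixed constant.

### 2.2 The Implicit Regularizer $R(\theta)$

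Define
$$R(\theta)=-\frac1{2\eta}\operatorname{tr}\log\Big(I-\frac\eta2G(\theta)\Big).$$
On $\Gamma$ the Hessian $\nabla^2L$ exists and equals $G$, so there $R$ is the regularizer of [4]. As a function of the matrix $G$, it has gradient $\frac12(2-\eta G)^{-1}$, which is bounded and Lipschitz by Assumption 2. Hence $R$ is nonnegative, bounded and $\alpha$-Hölder.

For smooth models, $k$ steps of (1) correspond to time $\tau=\eta\lambda k$ of gradient flow of $R$ on $\Gamma$. Such a flow satisfies the energy inequality
$$R(\theta(\tau))+\frac{\|\theta(\tau)-\theta(0)\|^2}{\tau}\le R(\theta(0)).\tag{2}$$
This expresses the preference for flat minimizers without differentiating $R$.

### 2.3 Main Result

The results are governed by the exponent
$$\vartheta=\frac{2\alpha^2-1}{1+\alpha},$$
which is positive exactly when $\alpha>1/\sqrt2$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\operatorname{dist}(\theta_0,\Gamma)\le\sqrt\lambda$. With high probability, for all $0\le j\le k\le\lambda^{-A}$, we have $\operatorname{dist}(\theta_k,\Gamma)=\tilde O(\sqrt\lambda)$ and, with $\tau=\eta\lambda(k-j)$,*
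$$R(\theta_k)+(1-o(1))\frac{\|\theta_k-\theta_j\|^2}{\tau+\sqrt\lambda}\le R(\theta_j)+\tilde O\big(\lambda^{\alpha/2}+\tau\lambda^{\vartheta}\big).$$

For $\alpha>1/\sqrt2$ this recovers (2) as $\lambda\to0$. For all other $\alpha$, inequality (2) can fail.

**Theorem 2.** *Let $0<\alpha\le1/\sqrt2$ and $0<a_0<1$. There is a model satisfying Assumptions 1 and 3, independent of $\eta$ and $B$, with the following properties. The set $\Gamma$ is a linear subspace, and*
$$\nabla^2L(p)=\frac{a(p)}n\Pi_p\quad\text{on }\Gamma,$$
*where $a:\Gamma\to[a_0,1]$ is $C^\infty$ and $a(0)=a_0$. Run (1) from $\theta_0=0$ with $\eta$ satisfying Assumption 2.*

*(a) If $\alpha<1/\sqrt2$, then for all small $\lambda$, with high probability, every $\theta_k$ with $1/(\eta\lambda)\le k\le\lambda^{-A}$ is within $\tilde O(\sqrt\lambda)$ of a point $p\in\Gamma$ with $a(p)=1$.*

*(b) If $\alpha=1/\sqrt2$, there are a constant $C$ and a sequence $\lambda_j\to0$ such that the same holds for $\lambda\in\bigcup_j[\lambda_j,2\lambda_j]$ and $C/(\eta\lambda)\le k\le\lambda^{-A}$.*

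Thus SGD starts at a global minimum of $R$ on $\Gamma$ and ends at a global maximum. Every nonzero eigenvalue of the Hessian grows by the arbitrarily large factor $1/a_0$.

## 3 Proof Sketch

Section 3.1 analyzes one epoch near a reference point, and Section 3.2 chains the epochs to prove Theorem 1. Section 3.3 constructs the model for Theorem 2.

The following heuristic explains the exponent. The iterates fluctuate at distance $r=\sqrt\lambda$ from $\Gamma$. At this distance the model gradients tilt by $r^\alpha$, so the motion along $\Gamma$ has temperature $r^{2\alpha}$ in the units of $R$. A ripple of wavelength $w$ in the model can have height $w^{1+\alpha}$, and it changes $L/\lambda$ by $w^{1+\alpha}/r$. Ripples rectify the noise when this change matches the temperature, that is, when $w^{1+\alpha}=r^{1+2\alpha}$. The resulting force is $r^{2\alpha}/w=r^\vartheta$, whereas the force from a smooth regularizer has order one.

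### 3.1 Local Coupling

Set $r=\sqrt\lambda$ and
$$\iota=\log^2\tfrac1\lambda,\quad\mathscr X=\iota r,\quad\mathscr D=r^{\frac{1+2\alpha}{1+\alpha}},\quad\mathscr T=\big\lceil\eta^{-1}r^{-\frac{2\alpha^2}{1+\alpha}}\big\rceil,\quad t=\eta\mathscr T.$$
An *epoch* consists of $\mathscr T$ steps. These choices give
$$\sqrt t\,r^{1+\alpha}\asymp\mathscr D,\qquad tr\asymp\mathscr D^{1-\alpha},\qquad\frac{\mathscr D}{\lambda t}\asymp r^\vartheta,\qquad tr^\alpha\asymp r^{\frac{\alpha(1-\alpha)}{1+\alpha}}.\tag{3}$$

Let $\zeta_k=\frac{\eta\sqrt n}B\sum_l\epsilon_le_{i_l}\in\mathbb R^n$ be the label noise at step $k$, extended to $k<0$ by independent copies. Its covariance is $\eta\lambda I$. The stationary fluctuation of the linearized dynamics at $p\in\Gamma$ is
$$\xi_p=\sum_{j\ge0}(I-\eta G_p)^jJ_p^T\zeta_{-1-j},\qquad S_p:=\mathbb E\,\xi_p\xi_p^T=\lambda\Pi_p(2-\eta G_p)^{-1}.$$
Define the tangential gradient $g_p(u)=\Pi_p^\perp\nabla L(p+u)$ and its average $\bar g(p)=\mathbb E\,g_p(\xi_p)$. One epoch approximately moves $p$ by $-t\bar g(p)$.

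**Lemma 1.** *Let $p$ and $q$ be nearest points of $\Gamma$ to $\theta_0$ and $\theta_{\mathscr T}$, and suppose $\|\theta_0-p\|\le\mathscr X$. Each of the following holds with high probability.*

*(i) $\|\theta_k-p\|\le2\mathscr X$ for all $k\le\mathscr T$, and $\|\theta_{\mathscr T}-q\|\le\mathscr X$.*

*(ii) Fix $\alpha'\in[\alpha,1]$ and a function $\psi$ with $\psi(0)=0$ and $\|\psi(u)-\psi(u')\|=O\big((\|u\|+\|u'\|)\|u-u'\|^{\alpha'}\big)$. For all $k\le\mathscr T$,*
$$\eta\sum_{j<k}\psi\big(\Pi_p(\theta_j-p)\big)=\eta k\,\mathbb E\,\psi(\xi_p)+\tilde O(\sqrt t\,r^{1+\alpha'}).$$

*(iii) $q=p+v+\tilde O(r^{1+\alpha})$, where $v$ is tangent at $p$, $\|v\|=o(r)$, and*
$$\|v+t\bar g(p)\|\le2t\|\bar g(p)\|/\iota+\tilde O(\mathscr D).$$

Next we need a potential for $\bar g$. Let $N_p(u)=L(p+u)-\frac12u^TG_pu$ be the nonquadratic part of the loss. Define the *corrected regularizer* on $\Gamma$ by
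$$R_\lambda(p)=R(p)+\lambda^{-1}\,\mathbb E\,N_p(\xi_p).$$

**Lemma 2.** *We have $R_\lambda=R+O(r^\alpha)$ on $\Gamma$. If $p,q\in\Gamma$ and $q=p+v+\tilde O(r^{1+\alpha})$ with $v$ tangent at $p$ and $\|v\|\le r$, then*
$$\lambda\big(R_\lambda(q)-R_\lambda(p)\big)=\langle\bar g(p),v\rangle+O(r\|v\|^{1+\alpha})+\tilde O(r^{2+2\alpha}).$$

**Comparison with Damian, Ma and Lee [4].** The linear process comes from [2, 4] and the moving reference points come from [4]. Those papers expand $\nabla L$ to second order, which is impossible here. We average $\nabla L$ itself. We also cannot use $R$ as the potential, because its error $r^\alpha$ would accumulate over the epochs. With $R_\lambda$ the error per epoch is only $\tilde O(r^{2\alpha})$.

### 3.2 Global Descent

Lemmas 1 and 2 show that an epoch is an inexact gradient step on $R_\lambda$. We absorb the Hölder remainder by Young's inequality, as in [5].

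**Lemma 3.** *On the event in Lemma 1(iii),*
$$R_\lambda(q)+(1-o(1))\max\Big\{\frac{t\|\bar g(p)\|^2}\lambda,\ \frac{\|q-p\|^2}{\lambda t}\Big\}\le R_\lambda(p)+\tilde O(\lambda^\alpha).$$

Lemmas 1–3 are proved in Appendix B.

*Proof of Theorem 1.* Let $p_l$ be a nearest point of $\Gamma$ to $\theta_{l\mathscr T}$. By Lemma 1(i), the Markov property and a union bound, Lemmas 1 and 3 apply to every epoch up to time $\lambda^{-A}$. In particular, each iterate is within $2\mathscr X$ of its reference point.

Let $p,p'$ be the reference points of steps $j,k$, and suppose they are $N$ epochs apart. Then $\lambda tN\le\tau+\lambda t\le\tau+\sqrt\lambda$, because $\alpha^2/(1+\alpha)<1/2$. Summing Lemma 3 and using Cauchy–Schwarz gives
$$R_\lambda(p')+(1-o(1))\frac{\|p'-p\|^2}{\tau+\sqrt\lambda}\le R_\lambda(p)+\tilde O(N\lambda^\alpha).$$
By (3), $\lambda^\alpha/(\lambda t)\asymp\lambda^\vartheta$, so $N\lambda^\alpha=O(\tau\lambda^\vartheta+\lambda^\alpha)$. Replacing $R_\lambda(p),R_\lambda(p')$ by $R(\theta_j),R(\theta_k)$ costs $\tilde O(\lambda^{\alpha/2})$. Finally, $\|\theta_k-\theta_j\|^2\le(1+1/\iota)\|p'-p\|^2+\tilde O(\lambda)$, which costs a further $\tilde O(\sqrt\lambda)$. ∎

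### 3.3 The Ratchet

Let $\omega=(1,\sqrt2)$, $\partial_\omega=\omega\cdot\nabla$, and
$$V(u)=\cos u_1+\cos u_2+\sin(u_1+u_2),\qquad u\in\mathbb R^2.$$
A particle that descends a small multiple of $V$, while receiving noise only along $\omega$, drifts in the first coordinate. We certify this with a perturbed test function [9].

**Lemma 4.** *There are absolute constants $\kappa_0\in(0,1)$ and $c_1>0$ such that for every $0<\kappa\le\kappa_0$ some smooth $\chi$, bounded by $1$ together with its first three derivatives, satisfies*
$$\partial_\omega^2\chi-\kappa\nabla V\cdot(e_1+\nabla\chi)\ge c_1\kappa^3\quad\text{on }\mathbb R^2.$$

We now embed this system in a model. The parameter $\theta=(x,z)$ consists of $m$ *copies* $(x^i,z^i)\in\mathbb R^4\times\mathbb R^2$. There are $n=4m$ examples, all with label $0$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $a(z)\in[a_0,1]$ be smooth with bounded first and second derivatives, and put
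$$\bar a(\theta)=1+(a(z)-1)\varphi(\|x\|-1).$$
Let $Q_1,Q_2$ be left multiplication on $\mathbb R^4$ by the quaternions $\mathbf i,\mathbf j$. For every $u\in\mathbb R^4$, the vectors $u,Q_1u,Q_2u$ are orthogonal and have equal length.

Put $\gamma=\min\{\alpha^2/(1+\alpha),\,1-\alpha\}$. A *ratchet* is a pair $(\rho,s)$ with $\rho^{\gamma/10}\le s\le1/100$ and with $\rho$ below a small constant depending on $\alpha,a_0$. It has wavelength $w=\rho^{(1+2\alpha)/(1+\alpha)}$ and depth $\delta=\kappa_0s^3\rho^{2\alpha}$. Placed in copy $i$, it defines
$$b=\varphi\Big(\frac{\|x^i\|}\rho-1\Big)\Big[1-\varphi\Big(\frac{\|x^i\|}{s\rho}-1\Big)\Big],\qquad h=\delta\,b^2\,V(z^i/w),$$
$$P=s\rho^\alpha b\Big[\cos\Big(\frac{\omega\cdot z^i}\rho\Big)Q_1+\sin\Big(\frac{\omega\cdot z^i}\rho\Big)Q_2\Big].$$
These vanish outside the annulus $s\rho\le\|x^i\|\le2\rho$. Each copy carries finitely or countably many ratchets with disjoint annuli. Let $h_i,P_i$ be the sums over the ratchets of copy $i$. The four outputs of that copy are
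$$f^i(\theta)=\sqrt{\bar a+h_i}\;x^i+P_i\,x^i.\tag{4}$$

The term $h$ supplies the potential $V$. The term $P$, a spiral of the kind used by Nash [11], supplies noise along $\omega$. By orthogonality, it contributes nothing to $\nabla_zL$.

**Lemma 5.** *Model (4) satisfies Assumptions 1 and 3, with constants depending only on $\alpha,m,a_0$ and the bounds on $\nabla a,\nabla^2a$. Moreover $\Gamma=\{x=0\}$, and $G_p=\frac{a(z)}n\Pi_p$ at $p=(0,z)$.*

Call a ratchet *active at $\lambda$* if $s\rho^2\le\lambda\le\rho^2/100$ and every other ratchet $(\rho',s')$ in its copy has $\rho'\ge\sqrt\rho$ or $\rho'\le\rho^{4/\alpha}$.

**Lemma 6.** *There is $c_2>0$, depending only on $m$, with the following property. Suppose copy $i$ has a ratchet $(\rho,s)$ that is active at $\lambda$. Put $U=s^5\rho^\vartheta$ and suppose $\|\nabla a\|_\infty\le c_2U$. If $\theta_0=0$, then with high probability the first coordinate of $z^i_k$ is at least $c_2U\eta\lambda k-1$ for all $k\le\lambda^{-A}$.*

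Lemmas 4–6 are proved in Appendix C.

*Proof of Theorem 2.* (a) Let $\gamma'=\min\{\gamma,|\vartheta|\}/10$. Choose $\rho_1$ small, and set $\rho_{j+1}=\rho_j^{1+\gamma'/4}$ and $s_j=\rho_j^{\gamma'}$. The intervals $[s_j\rho_j^2,\rho_j^2/100]$ then cover all small $\lambda$. Choose $m$ with $(1+\gamma'/4)^m\ge4/\alpha$ and place ratchet $j$ in copy $j\bmod m$. The annuli in each copy are disjoint, and every small $\lambda$ has an active ratchet. Its value of $U$ is at least $\rho_j^{-|\vartheta|/2}$, which tends to infinity as $\lambda\to0$. Take
$$a(z)=1-(1-a_0)\prod_{i=1}^m\varphi(e_1\cdot z^i).$$
For small $\lambda$, Lemma 6 applies and gives $e_1\cdot z_k^i\ge1$ whenever $\eta\lambda k\ge1$. Hence $a(z_k)=1$. Theorem 1 gives $\|x_k\|=\tilde O(\sqrt\lambda)$.

(b) Take $m=1$, $s_j=1/200$ and $\rho_{j+1}=\rho_j^{4/\alpha}$, with $\rho_1$ small. Ratchet $j$ is active on $[\lambda_j,2\lambda_j]$, where $\lambda_j=\rho_j^2/200$. Since $\vartheta=0$, $U$ is a constant. Apply Lemma 6 to $a(z)=1-(1-a_0)\varphi(c\,e_1\cdot z)$ with a small constant $c>0$. ∎

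## 4 Extensions

### 4.1 The Time Horizon Is Optimal

For $\alpha>1/\sqrt2$, Theorem 1 excludes a constant increase of $R$ until $\tau$ reaches $\lambda^{-\vartheta}$, up to logarithms. This cannot be improved uniformly over the class of models.

**Theorem 3.** *Let $1/\sqrt2<\alpha<1$. For every small $\lambda$ there is a model with $n=4$ and $d=6$, satisfying Assumptions 1 and 3 with constants independent of $\lambda$, for which the following holds under Assumption 2. Starting from $\theta_0=0\in\Gamma$, with high probability $R(\theta_k)\ge R(\theta_0)+1/10$ at a step with $\eta\lambda k=O(\lambda^{-\vartheta})$.*

*Proof.* Use one copy, the single ratchet $(\rho,s)=(10\sqrt\lambda,1/200)$, and $a(z)=1-\frac12\varphi(c\rho^\vartheta e_1\cdot z)$ with $c$ small. By Lemma 6, $a(z_k)=1$ once $\eta\lambda k\ge C\rho^{-2\vartheta}$. On $\Gamma$ we have $R=-\frac n{2\eta}\log(1-\frac{\eta a}{2n})$, whose derivative in $a$ is at least $1/4$. So $R$ has increased by at least $1/8-o(1)$. ∎

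### 4.2 Convergence to Stationary Points

An energy inequality does not force SGD to move. That requires more smoothness, though still one derivative less than in [4]. As in [2], we measure stationarity by the gradient of $R$ along $\Gamma$.

**Theorem 4.** *Let Assumptions 2 and 3 hold.*

*(a) Suppose each $f_i$ is $\ell_f$-Lipschitz with a bounded, uniformly continuous Hessian. Fix $\varepsilon>0$ and let $\operatorname{dist}(\theta_0,\Gamma)\le\sqrt\lambda$. For small $\lambda$, with high probability, some $\theta_k$ with $k=O(1/(\eta\lambda\varepsilon^2))$ is within $\tilde O(\sqrt\lambda)$ of a point $p\in\Gamma$ with $\|\Pi_p^\perp\nabla R(p)\|\le\varepsilon$.*

*(b) There is a fixed model with $n=1$, $d=2$ and a bounded Lipschitz gradient, for which $\Gamma$ is a line through $0$ and $R|_\Gamma$ is smooth with slope at least $1/2$ at $0$. Yet from $\theta_0=0$, with high probability, $\|\theta_k\|=\tilde O(\sqrt\lambda)$ for all $k\le\lambda^{-A}$.*

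The proof is in Appendix D. Part (b) uses Peano's function with unequal mixed partial derivatives. The slope of the sharpness is given by one mixed partial, while the force on SGD is given by the other. The stalling resembles that of gradient flows in wiggly energies [1].

## 5 Discussion

Deleting the ratchets from (4) leaves the smooth model $\sqrt{\bar a}\,x$. It has the same minimizers, and the same Hessian and noise distribution at each of them. By Theorem 1, SGD does not sharpen on it over the time scale $1/(\eta\lambda)$. For $\alpha\le1/\sqrt2$ these data therefore do not determine the implicit bias.

Theorems 1 and 2 have the same form as Onsager's dichotomy for the Euler equations. There too an energy law holds above a Hölder exponent [3] and is broken below it by oscillations at infinitely many scales [7]. Here the exponent comes from three lengths: the scale on which the sharpness varies, the width $\sqrt\lambda$ of the fluctuations, and the much shorter wavelength of the ratchet.

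## A Limitations

Our positive results assume full rank, whereas the Kurdyka–Łojasiewicz condition of [4] permits degenerate minimizers. We do not determine the threshold under that condition alone. Our counterexamples satisfy both conditions, since they have $L=O(\|\nabla L\|^2)$ wherever $L$ is small.

The model in Theorem 2 is engineered, and we do not claim that standard architectures contain ratchets. At the endpoint $\alpha=1/\sqrt2$, failure is proved on a sequence of intervals of $\lambda$ and not for every small $\lambda$.

## B Missing Proofs

**Noise bounds.** With $W_k=\frac\eta B\sum_l(I-ne_{i_l}e_{i_l}^T)$, update (1) reads
$$\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)+J(\theta_k)^T\big(\zeta_k+W_kF(\theta_k)\big).\tag{5}$$
Both $\zeta_k$ and $W_k$ are sums of $B$ independent centered terms of norm $O(\eta/B)$, and $\eta^2/B=O(\eta\lambda)$. Let $H_j$ be predictable linear maps with deterministic bounds $\|H_j\|\le\beta_j$. The Azuma–Hoeffding inequality over individual samples gives, with high probability,
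$$\Big\|\sum_jH_j\zeta_j\Big\|=O\Big(\sqrt{\iota\eta\lambda\textstyle\sum_j\beta_j^2}\Big).\tag{6}$$
The same holds with $W_j$ in place of $\zeta_j$.

Put $K_p=J_pJ_p^T$. Assumptions 2 and 3 give a constant $c>0$ with
$$\|(I-\eta K_p)^j\|=\|(I-\eta G_p)^j\Pi_p\|\le e^{-c\eta j}.$$
Hence $\|\xi_p\|=O(1)$ surely, and $\xi_p$ is subgaussian at scale $O(r)$. In particular, $\mathbb E\|\xi_p\|^k=O(r^k)$ for fixed $k$, and $\|\xi_p\|\le\mathscr X/4$ with high probability.

**Smoothness bounds.** We have
$$\nabla N_p(u)=(J(p+u)-J_p)^TF(p+u)+J_p^T\big(F(p+u)-J_pu\big),$$
$$g_p(u)=\Pi_p^\perp\nabla N_p(u)=\Pi_p^\perp(J(p+u)-J_p)^TF(p+u).$$
Since $F$ is Lipschitz, $F(p)=0$ and $J$ is $\alpha$-Hölder, it follows that for all $u,u'$,
$$\|\nabla N_p(u)\|=O(\|u\|^{1+\alpha}),\qquad\|g_p(u)-g_p(u')\|=O\big((\|u\|+\|u'\|)\|u-u'\|^\alpha\big).\tag{7}$$

*Proof of Lemma 1.* We drop the subscript $p$. Write $x_k=\Pi(\theta_k-p)$ and $v_k=\Pi^\perp(\theta_k-p)$. Since $p$ is a nearest point, $v_0=0$. Let $\xi_k=\sum_{j\ge0}(I-\eta G)^jJ^T\zeta_{k-1-j}$, which has the law of $\xi_p$, and let
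$$m_k=(J(\theta_k)-J)^T\zeta_k+J(\theta_k)^TW_kF(\theta_k).$$
By (5),
$$x_{k+1}-\xi_{k+1}=(I-\eta G)(x_k-\xi_k)-\eta\Pi\nabla N(x_k+v_k)+\Pi m_k,$$
$$v_{k+1}=v_k-\eta g(x_k+v_k)+\Pi^\perp m_k.$$

(i) Let $k_*$ be the first time that $\|\theta_k-p\|>2\mathscr X$. Before $k_*$, the coefficients of $\zeta_k$ and $W_k$ in $m_k$ are $\tilde O(r^\alpha)$, and $\nabla N$ and $g$ are $\tilde O(r^{1+\alpha})$. Unroll the recursions and apply (6), with the coefficients set to zero from $k_*$ on. For $k\le\min(k_*,\mathscr T)$ this gives
$$\|x_k-\xi_k\|\le\tfrac54\mathscr Xe^{-c\eta k}+\tilde O(r^{1+\alpha}),\qquad v_k=-\eta\sum_{j<k}g(x_j+v_j)+\tilde O(\sqrt t\,r^{1+\alpha}).\tag{8}$$
In particular $\|v_k\|=\tilde O(tr^{1+\alpha})=o(r)$ by (3). Therefore
$$\|\theta_k-p\|\le\tfrac14\mathscr X+\tfrac54\mathscr Xe^{-c\eta k}+o(r)<2\mathscr X,$$
so $k_*>\mathscr T$. As $t\to\infty$, the same bound gives $\|\theta_{\mathscr T}-q\|\le\|\theta_{\mathscr T}-p\|\le\mathscr X$.

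(ii) By (8), replacing $x_j$ by $\xi_j$ changes $\eta\sum_j\psi(x_j)$ by $\tilde O\big(r^{1+\alpha'}(1+tr^{\alpha\alpha'})\big)$. This is within the stated error, because $\sqrt t\,r^{\alpha^2}=O(1)$.

Let $M=\lceil\iota/\eta\rceil$, and let $\xi_j'$ consist of the first $M$ terms of the series for $\xi_j$. Then $\|\xi_j-\xi_j'\|=O(e^{-c\iota})$. Replace $\psi(\xi_j)$ by $\psi(\xi_j')\mathbf 1\{\|\xi_j'\|\le\mathscr X\}$. This changes its mean, and with high probability its value, by less than any power of $\lambda$.

The new variables are $\tilde O(r^{1+\alpha'})$, and they are independent within each residue class of $j$ modulo $M$. Each class has at most $t+1$ members. By Hoeffding's inequality its centered partial sums are $\tilde O(\sqrt t\,r^{1+\alpha'})$. Summing over the classes and using $\eta M=\tilde O(1)$ proves (ii).

(iii) Let $v_{\max}=\max_{k\le\mathscr T}\|v_k\|$. By (7), $\|g(x_j+v_j)-g(x_j)\|=\tilde O(rv_{\max}^\alpha)$. Apply (ii) to $\psi=g$ in (8). By (3) and Young's inequality,
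$$\|v_k+\eta k\bar g\|=\tilde O\big(\mathscr D+\mathscr D^{1-\alpha}v_{\max}^\alpha\big)\le v_{\max}/\iota+\tilde O(\mathscr D).$$
Thus $v_{\max}\le2t\|\bar g\|+\tilde O(\mathscr D)$, and $v=v_{\mathscr T}$ satisfies the stated bounds.

It remains to compare $q$ with $p+v$. We have $\|q-p\|\le2\mathscr X$ and $0=F(q)=J(q-p)+\tilde O(r^{1+\alpha})$. Assumption 3 then gives $\Pi(q-p)=\tilde O(r^{1+\alpha})$. Since $q$ is a nearest point, $\theta_{\mathscr T}-q=J_q^Tu$ for some $u$ with $\|u\|=O(\mathscr X)$. Hence
$$v-\Pi^\perp(q-p)=\Pi^\perp(J_q-J)^Tu=\tilde O(r^{1+\alpha}).\qquad∎$$

*Proof of Lemma 2.* The first claim follows from $|N_p(u)|=O(\|u\|^{2+\alpha})$.

For the second, note that $\|J_q-J_p\|=O(r^\alpha)$. Write $(I-\eta G_p)^jJ_p^T=J_p^T(I-\eta K_p)^j$. By telescoping the powers, this matrix differs from its value at $q$ by $O(r^\alpha(1+\eta j)e^{-c\eta j})$. Using the same noise in $\xi_p$ and $\xi_q$, we get
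$$\mathbb E\|\xi_q-\xi_p\|^2=O(r^{2+2\alpha}).$$

Put $\Delta=q-p-v$. Since $G_pv=0$ and $\mathbb E\,\xi_q=0$,
$$\mathbb E\,N_q(\xi_q)=\mathbb E\,N_p(v+\Delta+\xi_q)+\tfrac12\operatorname{tr}\big((G_p-G_q)S_q\big)+\tfrac12\Delta^TG_p\Delta.$$
The last term is $\tilde O(r^{2+2\alpha})$. By (7) and Cauchy–Schwarz, the first term is $\mathbb E\,N_p(v+\xi_p)+\tilde O(r^{2+2\alpha})$.

For the middle term, expand $R$ as a function of the matrix $G$:
$$\lambda\big(R(p)-R(q)\big)=\tfrac\lambda2\operatorname{tr}\big((G_p-G_q)(2-\eta G_q)^{-1}\big)+O(r^{2+2\alpha}).$$
Here $\lambda(2-\eta G_q)^{-1}=S_q+\frac\lambda2\Pi_q^\perp$, and
$$\operatorname{tr}\big((G_p-G_q)\Pi_q^\perp\big)=\|(J_p-J_q)\Pi_q^\perp\|_F^2=O(r^{2\alpha}).$$
So the middle term equals $\lambda(R(p)-R(q))+O(r^{2+2\alpha})$. Altogether,
$$\lambda\big(R_\lambda(q)-R_\lambda(p)\big)=\mathbb E\big[N_p(v+\xi_p)-N_p(\xi_p)\big]+\tilde O(r^{2+2\alpha}).$$
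The expectation equals $\int_0^1\mathbb E\langle g_p(\xi_p+uv),v\rangle\,du$. By (7) this is $\langle\bar g(p),v\rangle+O(r\|v\|^{1+\alpha})$. ∎

*Proof of Lemma 3.* Lemma 1(iii), relations (3) and Young's inequality give
$$\langle\bar g,v\rangle\le-(1-3/\iota)\,t\|\bar g\|^2+\tilde O(\mathscr D^2/t),$$
$$r\|v\|^{1+\alpha}\asymp\frac{\mathscr D^{1-\alpha}\|v\|^{1+\alpha}}t\le\frac{\|v\|^2}{\iota t}+\tilde O(\mathscr D^2/t),$$
$$\max\{\|v\|^2,\|q-p\|^2\}\le(1+O(1/\iota))\,t^2\|\bar g\|^2+\tilde O(\mathscr D^2).$$
Substitute these into Lemma 2, divide by $\lambda$, and use $\mathscr D^2/t\asymp\lambda^{1+\alpha}$. ∎

## C Proofs for the Ratchet

*Proof of Lemma 4.* Since $\sqrt2$ is irrational, $\partial_\omega^2$ is invertible on trigonometric polynomials of mean zero. Write $\langle\cdot\rangle$ for the mean over the torus, $u_3=u_1+u_2$, and $\Lambda=(1+\sqrt2)^2$. The function $\chi_1=\sin u_1-\Lambda^{-1}\cos u_3$ solves $\partial_\omega^2\chi_1=\partial_1V$. Expanding products,
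$$\nabla V\cdot\nabla\chi_1=-\frac1{2\Lambda}\cos u_1+\frac12\Big(1-\frac1\Lambda\Big)\cos u_2+\cdots,$$
where the omitted terms have frequencies $(2,0),(2,1),(1,2),(2,2)$. The mean is zero, so we can solve $\partial_\omega^2\chi_2=\nabla V\cdot\nabla\chi_1$.

Put $c_*=-\langle\nabla V\cdot\nabla\chi_2\rangle$. The Laplacian of $V$ equals $\partial_\omega^2Y$, where $Y=\cos u_1+\frac12\cos u_2+\frac2\Lambda\sin u_3$. Integration by parts gives
$$c_*=\langle\chi_2\,\partial_\omega^2Y\rangle=\langle Y\,\nabla V\cdot\nabla\chi_1\rangle=-\frac1{4\Lambda}+\frac18\Big(1-\frac1\Lambda\Big)=\frac{\Lambda-3}{8\Lambda}>0.$$
Finally solve $\partial_\omega^2\chi_3=\nabla V\cdot\nabla\chi_2+c_*$ and take $\chi=\kappa\chi_1+\kappa^2\chi_2+\kappa^3\chi_3$. The expression in the lemma equals $c_*\kappa^3-\kappa^4\nabla V\cdot\nabla\chi_3$. The claim follows with $c_1=c_*/2$ and $\kappa_0$ small. ∎

*Proof of Lemma 5.* Since $\rho$ is small, $|h_i|\le a_0/2$. The function $\sqrt{\bar a}\,x^i$ has bounded first and second derivatives. Each ratchet adds to it the two terms $(\sqrt{\bar a+h}-\sqrt{\bar a})x^i$ and $Px^i$.

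On the annulus, $w\le s\rho\le\|x^i\|\le2\rho$ and $\|\nabla^jb\|=O(\|x^i\|^{-j})$. For $j=1,2$, the $j$th derivatives of the two terms are therefore
$$O(\rho\delta w^{-j})=O(w^{1+\alpha-j})\qquad\text{and}\qquad O\big(s\rho^\alpha(s\rho)^{1-j}\big)=O\big((s\rho)^{1+\alpha-j}\big).\tag{9}$$
If a function has first derivative at most $Cl^\alpha$ and second derivative at most $Cl^{\alpha-1}$ for some $l>0$, then its derivative is $\alpha$-Hölder with constant $2C$. To see this, treat distances above and below $l$ separately.

Within a copy the terms have disjoint supports and their $C^1$ norms tend to zero with $\rho$, so their sum converges in $C^1$. Any two points meet at most two of the annuli, so the sum also has an $\alpha$-Hölder derivative. This proves Assumption 1.

By orthogonality $\|f^i\|^2\ge a_0\|x^i\|^2/2$, so $\Gamma=\{x=0\}$. Every ratchet term has zero derivative there. This gives the formula for $G_p$ and Assumption 3. ∎

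*Proof of Lemma 6.* By Lemma 1(i), with high probability $\|x_k\|\le2\mathscr X$ throughout. We stop the process if this fails. Then $\bar a=a$. The larger ratchets of copy $i$ are never visited, since their inner radii are at least $\rho^{(1+\gamma/10)/2}\gg\mathscr X$. By (9), the smaller ones change $f$ and its derivative by $O(\rho^4)$. Define
$$\beta(x)=\frac{b^2\|x^i\|^2}n,\qquad\Theta=\lambda s^2\rho^{2\alpha-2},\qquad\kappa=\frac\delta\Theta=\frac{\kappa_0s\rho^2}\lambda\in[\kappa_0s,\kappa_0].$$

**Moments of one step.** By orthogonality,
$$2nL=\sum_j\big[(a+h_j)\|x^j\|^2+\|P_jx^j\|^2\big],$$
and $\|P_jx^j\|$ does not depend on $z$. Therefore
$$\nabla_{z^i}L=\frac{\delta\beta}{2w}\nabla V(z^i/w)+\frac{\|x\|^2}{2n}\nabla_{z^i}a+O(\rho^4).\tag{10}$$
Since $\rho\delta/w\le w^\alpha\le\rho^{\alpha+\gamma}$ and $r\le\rho\le\rho^{\alpha+\gamma}$, this gradient is $\tilde O(r\rho^{\alpha+\gamma})$.

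The Jacobian of $f$ with respect to $z^i$ is $s\rho^{\alpha-1}b\,e\,\omega^T+\tilde O(\rho^{\alpha+\gamma})$, where $e\in\mathbb R^n$ has norm $\|x^i\|$. The main term comes from differentiating $P$ and is $O(\rho^\alpha)$. The error comes from $h$, from $a$ and from the smaller ratchets.

Let $Z=z^i_{k+1}-z^i_k$, and let $\mathbb E_k$ denote expectation given the past. By (5),
$$\mathbb E_kZ=-\eta\nabla_{z^i}L,\qquad\mathbb E_kZZ^T=\eta\Theta\beta\,\omega\omega^T+\tilde O(\eta\lambda\rho^{2\alpha+\gamma}).\tag{11}$$
The main term is due to the label noise. The squared mean contributes $\tilde O(\eta^2\lambda\rho^{2\alpha+2\gamma})$, and the minibatch noise contributes $\tilde O(\eta\lambda^2\rho^{2\alpha})$. The two noises are uncorrelated.

Moreover $Z$, including its mean, is conditionally subgaussian at scale $\tilde O(\sqrt{\eta\lambda}\,\rho^\alpha)$. Hence $\mathbb E_k\|Z\|^3=\tilde O(\eta\lambda\rho^{1+3\alpha})$.

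**Drift of the test function.** Take $\chi$ from Lemma 4 and let $\Psi=e_1\cdot z^i+w\chi(z^i/w)$. Its $j$th derivative is $O(w^{1-j})$ for $j=1,2,3$. Note that
$$\rho^{2\alpha}/w=\rho^\vartheta,\qquad\rho^{1+\alpha}/w\le\rho^\gamma,\qquad\rho^4\le\lambda\rho^{\vartheta+\gamma}.$$
Taylor's formula with (10) and (11) gives
$$\mathbb E_k[\Psi_{k+1}-\Psi_k]\ge\frac{\eta\Theta\beta}{2w}\Big[\partial_\omega^2\chi-\kappa\nabla V\cdot(e_1+\nabla\chi)\Big]-\frac{\eta\|x_k\|^2}n\|\nabla a\|_\infty-\tilde O(\eta\lambda\rho^{\vartheta+\gamma}).$$
The bracket is at least $c_1\kappa^3$, and $\Theta\kappa^3/w=\kappa^2\delta/w\ge\kappa_0^3U$. Also $\rho^{\vartheta+\gamma}\le\rho^{\gamma/2}U$. With $c_3=c_1\kappa_0^3/2$, we obtain
$$\mathbb E_k[\Psi_{k+1}-\Psi_k]\ge\eta U\Big(c_3\beta(x_k)-\frac{c_2}n\|x_k\|^2-o(\lambda)\Big).\tag{12}$$

**Averaging over an epoch.** Assumption 2 gives $\eta a/n\le1/2$. So each $x$-coordinate of $\xi_p$ has variance in $[\lambda/2,\lambda]$. The block $\xi_p^i$ is a sum of independent centered vectors of norm $O(\lambda)$, and thus
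$$\mathbb E\|\xi_p^i\|^4\le3\big(\mathbb E\|\xi_p^i\|^2\big)^2+O(\lambda^3)\le50\lambda^2.$$
Since $b=1$ for $2s\rho\le\|x^i\|\le\rho$,
$$n\beta(x)\ge\|x^i\|^2-4s^2\rho^2-\|x^i\|^4/\rho^2.$$
The ratchet is active, so $n\,\mathbb E\,\beta(\xi_p)\ge2\lambda-\lambda-\lambda/2=\lambda/2$.

Both $\beta$ and $\|x\|^2$ have gradient $O(\|x\|)$, uniformly in $\rho$ and $s$. Lemma 1(ii) therefore applies to them with $\alpha'=1$, with error $o(\lambda t)$. Take $c_2=c_3/(8n)$. With high probability, the right side of (12) sums to at least $2c_2U\lambda t$ over each complete epoch. An incomplete epoch contributes at least $-\tilde O(U\lambda t)$, and $U\lambda t=O(w)$.

**Conclusion.** Put $\tau=\eta\lambda k$. By Azuma's inequality for subgaussian increments, the martingale part of $\Psi_k$ is at most
$$\tilde O(\rho^\alpha\sqrt\tau)\le c_2U\tau+\tilde O(\rho^{2\alpha}/U)$$
in absolute value, with high probability. Here $\rho^{2\alpha}/U=w/s^5\le\sqrt\rho$. Thus $\Psi_k-\Psi_0\ge c_2U\tau-o(1)$. Since $|\Psi-e_1\cdot z^i|\le w$, the lemma follows. ∎

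## D Proof of Theorem 4

In both parts Assumption 1 holds with $\alpha=3/4$, for which $\vartheta=1/14>0$.

(a) Expanding $g_p(u)$ to second order and using the moments of $\xi_p$ gives, uniformly on $\Gamma$,
$$\bar g(p)=\Pi_p^\perp\sum_i\nabla^2F_i(p)\,S_p\nabla F_i(p)+o(\lambda).$$
By the chain rule, $\nabla R=\sum_i\nabla^2F_i\,(2-\eta G)^{-1}\nabla F_i$. Hence $\bar g(p)=\lambda\Pi_p^\perp\nabla R(p)+o(\lambda)$.

Let $\tau=2(R(\theta_0)+1)/\varepsilon^2$, and sum Lemma 3 over the first $\lceil\tau/(\lambda t)\rceil$ epochs. Since $R\ge0$ and $\vartheta>0$,
$$(1-o(1))\,\tau\min_l\|\bar g(p_l)/\lambda\|^2\le R(\theta_0)+o(1).$$
The minimizing reference point $p_l$ has the required property.

(b) Write $\theta=(x,z)$, take label $0$, and let
$$f(x,z)=x+\varphi(4\|\theta\|-1)\,\frac{xz(z^2-x^2)}{x^2+z^2},\qquad f(0,0)=0.$$
The fraction is homogeneous of degree two and smooth away from $0$, so $\nabla f$ is bounded and Lipschitz. We have $f/x\in[\frac12,\frac32]$, so $\Gamma=\{x=0\}$ and Assumption 3 holds. On $\Gamma$ the gradient $\nabla f$ is a smooth function of $z$, equal to $(1+z,0)$ near $0$. The slope of $R|_\Gamma$ at $0$ is therefore $1/(2-\eta)\ge1/2$.

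Near the origin, $\partial_zf=xH(z/x)$, where
$$H(u)=1-\frac{2(1-u^2)}{(1+u^2)^2},\qquad1-\frac2{u^2}\le H(u)\le-1+6u^2.$$
Let $\xi$ be the $x$-coordinate of $\xi_{(0,z)}$. Since $H$ is bounded, for $z=O(r)$ the $z$-coordinate of $\bar g(0,z)$ is $\mathbb E[\xi^2H(z/\xi)]+o(\lambda)$. We have $\mathbb E\,\xi^2\ge\lambda/2$ and $\mathbb E\,\xi^4=O(\lambda^2)$. So for a large constant $C$,
$$\bar g(0,z)\le-\frac\lambda{10}\ \text{ on }[0,r/4],\qquad\bar g(0,z)\ge\frac\lambda{10}\ \text{ on }[Cr,2Cr].$$

By (3), $\tilde O(\mathscr D)=o(\lambda t)$. Lemma 1(iii) then shows that the reference point moves right from the first interval and left from the second. In every epoch it moves by $o(r)$. With high probability it therefore stays in $[0,2Cr]$ up to time $\lambda^{-A}$, and Lemma 1(i) completes the proof. ∎
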